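# Estimation of the Partially Linear Regression Model under a Computational Budget: Memory, Passes and the Order of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the partially linear model $Y=X^\top\beta+g(Z)+\varepsilon$ based on partial consistency are cheap once the sample has been sorted by $Z$. We determine what estimating $\beta$ costs when it has not. A procedure may keep $M$ bits and read the data $P$ times, and is otherwise unrestricted. For Hölder nuisance functions and an unknown bounded design density, we find the minimax rate up to logarithmic factors, both when the data are in random order and when their order is arbitrary. In each case the rate depends on $M$ and $P$ only through their product. Whenever root-$n$ estimation is possible at all, the result covers every number of passes and every memory above $\log^3 n$ bits, and it gives the exact power of $n$ that $MP$ must reach. In random order this power is zero precisely when both nuisance functions have smoothness at least half the dimension of $Z$. In arbitrary order it is always positive. The optimal procedure fits incidental parameters on a few randomly chosen blocks and then discards them. Above the threshold it is semiparametrically efficient.

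## 1 Introduction

A nonparametric component protects a regression model against misspecification, and the protection is paid for in computation. The standard example is the partially linear model
$$Y_i=X_i^\top\beta+g(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X_i\in\mathbb R^p$ and $Z_i\in[0,1]^q$. Let $g$ and $m(z)=E(X\mid Z=z)$ have Hölder smoothness $s$ and $t$, and put
$$\alpha_-=\min(s,t)/q,\qquad \alpha_+=\max(s,t)/q,\qquad \alpha=(s+t)/q .$$

The model goes back to Engle et al. (1986). Robinson (1988) estimates $\beta$ at the root-$n$ rate, and Chamberlain (1992) gives the efficiency bound. Donald and Newey (1994) show that the bias of series least squares is a product of two approximation errors, so that $\alpha>1/2$ suffices; see also Cattaneo, Jansson and Newey (2018). Robins et al. (2009) prove lower bounds with the same threshold for closely related functionals. None of this theory restricts the cost of the estimator.

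Cui, Lu and Peng (2014) make cost the main concern. Following Neyman and Scott (1948) and Fan, Peng and Huang (2005), they sort the sample by $Z$ and give each block of $I$ neighbours its own intercept. The intercepts are inconsistent, yet $\beta$ is estimated at the root-$n$ rate, with variance inflated by $I/(I-1)$. They close by asking how computation should be balanced against efficiency and bias.

An answer requires a lower bound for all procedures of a given cost, and their estimator suggests which cost to measure. On sorted data it can be computed block by block, forgetting each intercept at once. Its whole burden lies in bringing neighbouring observations together. Without sorting, this takes either memory or repeated reading.

Berg, Ordentlich and Shayevitz (2024) survey inference with limited memory. Zhang and Simon (2022) and Quan and Lin (2022) study the memory needed to estimate a regression function in one pass, where the estimate itself must be stored. That obstruction is absent for a finite-dimensional $\beta$. Closer to our problem, Diakonikolas et al. (2019) and Canonne and Yang (2024) study one-pass testing of discrete distributions, with bounds that match in some regimes. Braverman et al. (2024) and Garg et al. (2026) prove multi-pass lower bounds for coin and planted-structure problems. Guha and McGregor (2009) show that the order of a stream matters for quantiles. These works do not treat the parametric component of a semiparametric model.

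In this paper we find the trade-off for (1.1). Let $B=MP$ be memory times passes. Up to logarithmic factors, the minimax errors in random order and in arbitrary order are
$$r_{\rm ran}=n^{-1/2}+(nB)^{-\frac{\alpha}{2\alpha_++1}}+(n^2B)^{-\frac{\alpha}{2\alpha+2}},\qquad r_{\rm any}=r_{\rm ran}+B^{-1/2}n^{-\frac{\alpha}{2\alpha+1}},\tag{1.2}$$
over the range (2.2) below. For $\alpha>1/2$, the budget needed for root-$n$ estimation is therefore about $n^\kappa$, with
$$\kappa_{\rm ran}=\max\Big\{0,\ \frac{1-2\alpha_-}{2\alpha},\ \frac1\alpha-1\Big\},\qquad \kappa_{\rm any}=\max\Big\{\kappa_{\rm ran},\ \frac1{2\alpha+1}\Big\}.\tag{1.3}$$
The same budget buys full efficiency.

Section 2 reviews block estimation and constructs the estimators. Section 3 gives the matching lower bounds and a test for $\beta$. Section 4 contains examples and Section 5 a discussion. Conditions and proofs are in the Appendix.

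## 2 Estimating the partially linear model under a computational budget

### 2.1 Review of block estimation and its cost

Write $W_i=(X_i^\top,Y_i)^\top$, $V_i=X_i-m(Z_i)$ and $\Sigma=EV_iV_i^\top$. Bold letters denote arrays with one row per observation.

Partition the sample into blocks, and on each block regress $W$ on the polynomials in $Z$ of degree less than $\max(s,t)$. The coefficients are the incidental parameters. If $H$ is the resulting block-diagonal orthogonal projection, profile least squares gives the estimator $S_{XX}^{-1}S_{XY}$, where
$$S=n^{-1}\mathbf W^\top(I-H)\mathbf W .\tag{2.1}$$
Cui, Lu and Peng (2014) use this form with local constants.

An *$(M,P)$-procedure* has a state in $\{0,1\}^M$ and reads the list of observations $P$ times in the same order. After each observation it replaces the state by any measurable function of the old state, the observation, its position, the pass number and a random seed. The seed is independent of the list. The output is a function of the final state and the seed.

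Let $\mathcal P$ be the class of laws satisfying conditions (a)–(d) in the Appendix. We consider two minimax errors.

- $\mathcal R_{\rm ran}$ is the infimum of those $r$ for which some $(M,P)$-procedure, reading an i.i.d. sample, has $\Pr(|\hat\beta-\beta|>r)\le1/4$ for every law in $\mathcal P$.
- $\mathcal R_{\rm any}$ requires the same guarantee for every law and every rule, possibly randomized, that permutes the sample after seeing it.

We assume throughout that
$$M\ge\log^3n,\qquad\text{and}\qquad B\le n^{2\alpha}\ \text{ if }\ \alpha<1/2 .\tag{2.2}$$

### 2.2 Estimation when the data are in random order

In constructing the estimators we take $B\le n^2$, since a larger budget does not change the order of (1.2). Let $\mathcal Q_j$ be the partition of $[0,1]^q$ into $k_j=2^{jq}$ dyadic cubes. Let $J$ be the largest integer with
$$k_J\le\min\big\{(nB)^{1/(2\alpha_++1)},\ (n^2B)^{1/(2\alpha+2)},\ (n\log n)^{1/(2\alpha)},\ n/\log n\big\}.\tag{2.3}$$

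At level $j$, cut the list into consecutive *epochs* of length $\ell_j=2^{\lceil jq(1+2\alpha_-)\rceil}$; the last may be shorter. A level-$j$ block consists of the observations in one epoch and one cube of $\mathcal Q_j$. Let $H_j$ and $S_j$ be the corresponding matrices in (2.1).

We would like to compute $S_J$, but it has too many incidental parameters to store. With $j_0=0$, write
$$S_J=S_{j_0}+\sum_{j>j_0}(S_j-S_{j-1})=\frac1n\sum_{j=j_0}^J\sum_{\mathcal E}\sum_{Q\in\mathcal Q_j'}\Delta_{j,\mathcal E,Q}.$$
Here $\mathcal E$ runs over the level-$j$ epochs, $\mathcal Q'_{j_0}=\mathcal Q_{j_0}$, and $\mathcal Q_j'=\mathcal Q_{j-1}$ for $j>j_0$. The term $\Delta_{j,\mathcal E,Q}$ equals $\mathbf W^\top D\mathbf W$, where $D$ is the restriction of $I-H_{j_0}$, or of $H_{j-1}-H_j$, to the set $\{i\in\mathcal E:Z_i\in Q\}$. For $j>j_0$ this set is a union of boundedly many level-$j$ blocks, and also of boundedly many level-$(j-1)$ blocks. Each term can therefore be computed from a bounded number of running sums.

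Put $w=\lfloor cM/\log^2n\rfloor$ for a small constant $c$, and $b=Pw$. In each pass, at the start of each level-$j$ epoch, draw $w$ independent uniform cubes from $\mathcal Q_j'$ and compute only their terms. Over all passes this gives cubes $Q_1,\dots,Q_b$ for each pair $(j,\mathcal E)$. Define
$$\hat S=\frac1n\sum_{j=j_0}^J\sum_{\mathcal E}\frac{\#\mathcal Q_j'}{b}\sum_{l=1}^b\Delta_{j,\mathcal E,Q_l},\qquad \hat\beta=\hat S_{XX}^{-1}\hat S_{XY},\tag{2.4}$$
with $\hat\beta=0$ if the inverse does not exist. Given the data, $\hat S$ is unbiased for $S_J$. Sampling a telescoping sum is the device of multilevel Monte Carlo (Giles, 2008). Batching and subsampling of the domain also appear in the testing papers cited above.

**Theorem 1.** *Under conditions (a)–(d) and (2.2), with the data in random order, (2.4) can be computed by an $(M,P)$-procedure, and uniformly over $\mathcal P$,*
$$\hat\beta-\beta=O_P(r_{\rm ran}\log^{3/2}n).$$
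*If $\alpha>1/2$ and $B\ge n^{\kappa_{\rm ran}}\log^5n$, then uniformly over $\mathcal P$,*
$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_iV_i\varepsilon_i+o_P(1).\tag{2.5}$$
*Under condition (e) the limit law is $N(0,\sigma^2\Sigma^{-1})$, which attains the efficiency bound.*

### 2.3 Extension to data in arbitrary order

If the order is arbitrary, an epoch need not resemble a random sample. We make two changes. We use a single epoch, $\ell_j=n$, at every level, so that $\hat S$ does not depend on the order. We also start the sum at the largest $j_0$ with $k_{j_0}\le n^{1/(2\alpha+1)}$. By (2.3), $j_0\le J$ for large $n$.

**Theorem 2.** *With these changes, Theorem 1 holds for data in arbitrary order, with $r_{\rm any}$ and $\kappa_{\rm any}$ in place of $r_{\rm ran}$ and $\kappa_{\rm ran}$.*

*Remark 1.* Suppose the list is sorted so that each cube is a consecutive run. Then $S_J$, with a single epoch and $k_J\asymp(n\log n)^{1/(2\alpha)}$, can be computed in one pass with $O(\log n)$ bits. By (A.2) it gives (2.5) whenever $\alpha>1/2$. The exponents (1.3) thus measure the value of sorting.

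*Remark 2.* Theorem 1 exhibits a strong form of partial consistency. Given its seed, a procedure has at most $2^M$ outputs. By the metric entropy of Hölder balls, its worst-case $L^2$ error for $g$ is at least of order $M^{-s/q}$. When $\alpha_-\ge1/2$, polylogarithmic memory therefore gives an efficient estimator of $\beta$, although it cannot hold an estimator of $g$ with any polynomial rate.

## 3 Statistical inference under a computational budget

### 3.1 Limits of inference for the parametric component

Our main result is that neither estimator can be improved, beyond logarithms, by any use of the memory and the passes.

**Theorem 3.** *There are constants $c,C>0$, depending only on $p,q,s,t$ and the constant $L$ in conditions (a)–(d), such that for all large $n$ and all $M,P$ satisfying (2.2),*
$$\frac{c\,r_{\rm ran}}{\log^2n}\le\mathcal R_{\rm ran}\le C\,r_{\rm ran}\log^{3/2}n,\qquad \frac{c\,r_{\rm any}}{\log^2n}\le\mathcal R_{\rm any}\le C\,r_{\rm any}\log^{3/2}n .$$
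*The first lower bound holds even if $Z$ is known to be uniform and $\varepsilon$ is Gaussian and independent of $(X,Z)$.*

**Corollary 1.** *Let $\alpha>1/2$, and let $\kappa$ be $\kappa_{\rm ran}$ or $\kappa_{\rm any}$ according to the order of the data. Under (2.2), if $MP\ge n^\kappa\log^5n$, some $(M,P)$-procedure satisfies (2.5). If $MP\le n^{\kappa-\delta}$ for a fixed $\delta>0$, no $(M,P)$-procedure is uniformly root-$n$ consistent over $\mathcal P$.*

After the first pass, an observation is no longer independent of the state that meets it, so information cannot be added up one fresh observation at a time. For random order we instead construct a family of models whose score is a sum of inner products between different parts of the data. We then bound how much a procedure can learn about each inner product.

For arbitrary order we split every block between two parties, one controlling $m$ and the other $g$. The difficulty is that the pooled data must still follow (1.1), with a common slope in all blocks. A convolution identity achieves this.

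### 3.2 Testing a linear hypothesis

Consider $H_0:\mathbf A\beta=0$, where $\mathbf A$ has $d$ linearly independent rows. Let ${\rm RSS}_0$ and ${\rm RSS}_1$ be the minima of $\hat S_{YY}-2\beta^\top\hat S_{XY}+\beta^\top\hat S_{XX}\beta$ with and without the constraint. No further pass is needed to compute them.

**Corollary 2.** *Under the conditions for (2.5) in Theorem 1 or 2, condition (e) and $H_0$,*
$$n({\rm RSS}_0-{\rm RSS}_1)/{\rm RSS}_1\xrightarrow{\mathcal L}\chi^2_d .$$

The factor $I/(I-1)$ in the corresponding result of Cui, Lu and Peng (2014) has disappeared.

## 4 Examples

**Example 1.** Take $s=t=2$, the smoothness assumed by Cui, Lu and Peng (2014). Then $\alpha>1/2$ for $q\le7$. The table gives the exponent of $n$ in the required budget. Its last row gives the exponent $1/(2\alpha)$ needed to store all the incidental parameters.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
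| Sorted by $Z$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| Random order | 0 | 0 | 0 | 0 | 1/4 | 1/2 | 3/4 |
| Arbitrary order | 1/9 | 1/5 | 3/11 | 1/3 | 5/13 | 1/2 | 3/4 |
| All parameters stored | 1/8 | 1/4 | 3/8 | 1/2 | 5/8 | 3/4 | 7/8 |

**Example 2.** Let $s=t>q/4$. Then $\kappa_{\rm ran}=\max\{0,q/(2s)-1\}$, and $\kappa_{\rm ran}<\kappa_{\rm any}$ exactly when $s>q/\sqrt8$. For rougher functions, shuffling the file does not lower the exponent.

**Example 3.** Let $q=1$. The pairs $(s,t)=(9/8,9/8)$ and $(2,1/4)$ have the same sum, so the usual condition on $s+t$ does not distinguish them. Their exponents $\kappa_{\rm ran}$ are $0$ and $1/9$. A smooth nuisance function can compensate for one with smoothness below $q/2$, but only at a polynomial computational cost.

## 5 Discussion

Incidental parameters need be neither consistent nor stored. Fitting them on sampled blocks at several resolutions gives the best possible balance between computation and accuracy, up to logarithms. Passes substitute for memory one for one, and no iterative scheme that scans the file can do better. In particular, root-$n$ estimation requires reading time multiplied by memory to be at least about $n^{1+\kappa}$.

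The results leave logarithmic gaps, and the estimators use $s$ and $t$. The extra lower bound for arbitrary order uses a binary response and a design supported on separated cubes. We do not treat random access or reshuffling between passes. Nor do we treat $\alpha<1/2$ with $B>n^{2\alpha}$. There the relevant cubes are smaller than the spacing of the design, and even the unconstrained problem is delicate; see Aronow and Lopatto (2026) and Dobriban et al. (2026) for variance estimation.

## Appendix: assumptions and proofs

The observations are i.i.d. from (1.1). Fix $s,t>0$ and a constant $L$ that is sufficiently large in terms of $p$ and $q$. The conditions are as follows.

(a) $Z$ has a density on $[0,1]^q$ bounded by $L$.

(b) $|\beta|\le L$, $\|g\|_{C^s}\le L$, and each coordinate of $m$ has $C^t$ norm at most $L$.

(c) $E(\varepsilon\mid X,Z)=0$ and $E(|V|^4+\varepsilon^4\mid Z)\le L$.

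(d) $\Sigma\succeq L^{-1}I$.

(e) $E(\varepsilon^2\mid X,Z)=\sigma^2>0$. This is used only where stated.

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants depend only on $p,q,s,t,L$, and $n$ is large.

### Proof of Theorems 1 and 2

*Step 1: memory.* Round all data down to $C\log n$ binary places, and build the projections from the rounded $Z_i$. This changes neither the cubes nor (A.1) below. With probability tending to one, $\max_i|W_i|\le n$. On this event the sums of products for one block are stored exactly in $O(\log n)$ bits.

A drawn cube has at most $2^q+1$ unfinished blocks at any time. When a block finishes, its weighted contribution is rounded and added to one accumulator. There are $O(\log n)$ levels, so $O(w\log^2n)\le M$ bits suffice. The matrix $\hat S$ is a sum of polynomially many quadratic forms in $\mathbf W$ with polynomially bounded coefficients. Rounding $\mathbf W$ and the contributions thus changes it by $O(1/n)$, which we ignore.

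The estimator of Theorem 2 does not depend on the order, so in both cases we may work with the i.i.d. list.

*Step 2: the matrix $S_J$.* Put $\psi(S)=S_{XY}-S_{XX}\beta$, so that $\hat\beta-\beta=\hat S_{XX}^{-1}\psi(\hat S)$. Let $\mu(Z)=E(W\mid Z)$ and $U=W-\mu(Z)$. On each cube of $\mathcal Q_j$, the Taylor polynomials $g_Q$ and $m_Q$ satisfy
$$|g-g_Q|\le Ck_j^{-s/q},\qquad |m-m_Q|\le Ck_j^{-t/q}.\tag{A.1}$$
Also $k_J\to\infty$ and ${\rm rank}\,H_J\le Ck_J\lceil n/\ell_J\rceil=o(n)$. We have
$$n\psi(S_J)-\mathbf V^\top\boldsymbol\varepsilon=\mathbf m^\top(I-H_J)\mathbf g+\mathbf V^\top(I-H_J)\mathbf g+\mathbf m^\top(I-H_J)\boldsymbol\varepsilon-\mathbf V^\top H_J\boldsymbol\varepsilon .$$
By (A.1), the first term is $O(nk_J^{-\alpha})$ and the next two have second moments $O(nk_J^{-2\alpha_-})$. Given the $Z_i$, the $n^2$ products $V_i\varepsilon_{i'}$ are centred and uncorrelated, with bounded variances. So the last term has second moment $o(n)$.

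Similarly, $(I-H_J)\mathbf W-\mathbf U=(I-H_J)\boldsymbol\mu-H_J\mathbf U$ has expected squared norm $o(n)$. Hence
$$\psi(S_J)=n^{-1}\mathbf V^\top\boldsymbol\varepsilon+O(k_J^{-\alpha})+o_P(n^{-1/2}),\qquad S_J=EUU^\top+o_P(1).\tag{A.2}$$

*Step 3: the sampling error.* Consider a level-$j$ term $\Delta=\mathbf W^\top D\mathbf W$ involving $N$ observations, and let $\varrho={\rm rank}\,D$. The matrix $D$ is a function of the $Z_i$, annihilates the fitted polynomials, and has $\|D\|\le1$. Thus $|D|^2\le\varrho$ and $\sum_i|D_{ii}|\le\varrho$. Subtracting the Taylor polynomials and expanding as in Step 2 gives
$$E(|\psi(\Delta)|^2\mid\mathbf Z)\le C(\varrho+Nk_j^{-2\alpha_-}+N^2k_j^{-2\alpha}),\qquad E(|\Delta|^2\mid\mathbf Z)\le C(\varrho+Nk_j^{-2\alpha_-})^2 .\tag{A.3}$$
Here $\varrho\le C$ for $j>j_0$, and $\varrho\le N$ for $j=j_0$. With $N_j=\min(\ell_j,n)/k_j\ge1$, condition (a) gives $EN^2\le CN_j^2$.

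The draws are independent given the data, and level $j$ has at most $2n/(k_jN_j)$ epochs. Its contribution to $E|\hat S-S_J|^2$ is therefore at most
$$\frac{Ck_j}{nbN_j}\max_{\mathcal E,Q}E|\Delta_{j,\mathcal E,Q}|^2,$$
and the same bound holds with $\psi$ applied to both matrices.

In random order, level $0$ has one cube and contributes nothing. For $j\ge1$ we have $N_j\asymp\min(k_j^{2\alpha_-},n/k_j)$, so $E|\Delta|^2\le C$. Both contributions are then at most $C(k_j^{1-2\alpha_-}+k_j^2/n)/(nb)$.

In arbitrary order, $N_j=n/k_j$. By (A.3), the contributions for $\psi$ and for the whole matrix are at most
$$\frac{C}{nb}\Big(\frac{k_j^2}{n}+k_j^{1-2\alpha_-}+nk_j^{-2\alpha}\Big)\quad\text{and}\quad\frac Cb\Big(\frac{k_j}n+k_j^{-2\alpha_-}\Big)^2\qquad(j>j_0).$$
At $j=j_0$ they are at most $C(k_{j_0}+nk_{j_0}^{-2\alpha})/(nb)$ and $C/b$.

Summing over $j$, in both cases $E|\hat S-S_J|^2\le C/b\to0$, and
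$$E|\psi(\hat S-S_J)|^2\le\frac{C\log^2n}{nB}\Big\{(1+k_J^{1-2\alpha_-})\log n+\frac{k_J^2}n+n^{\frac1{2\alpha+1}}\Big\}.\tag{A.4}$$
The last term in braces is present only in arbitrary order.

*Step 4: conclusion.* We have $\hat S_{XX}=\Sigma+o_P(1)$. Let $r$ and $\kappa$ be the quantities in (1.2) and (1.3) for the order considered. By (2.3), the right side of (A.4) is at most $Cr^2\log^3n$. Under (2.2), $n^{-\alpha}\le r$, and so $k_J^{-\alpha}\le Cr\sqrt{\log n}$. With (A.2) this proves the rate.

If $\alpha>1/2$ and $B\ge n^\kappa\log^5n$, the third term in (2.3) is the smallest. Then $k_J^{-\alpha}=o(n^{-1/2})$, and the expression in braces in (A.4) is at most $Cn^\kappa\log^2n$. So (A.4) is $o(1/n)$, which proves (2.5). $\square$

### Three lemmas

A *protocol* has players with independent inputs who speak in a fixed order. Each message is a finite-valued function of the speaker's input and the earlier messages. The transcript $\Pi$ is the list of all messages. If the data are cut into intervals, an $(M,P)$-procedure with a fixed seed is a protocol in which each interval sends $P$ messages of $M$ bits.

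**Lemma 1.** *Each value of $\Pi$ corresponds to a product set of inputs. If $f_1,f_2,\dots$ are centred, square-integrable functions of the inputs of disjoint groups of players, the variables $E(f_l\mid\Pi)$ are uncorrelated.*

*Proof.* Given the earlier messages, a new message restricts only the speaker's input. By induction, each initial part of the transcript corresponds to a product set, on which the inputs are independent. So the martingale of conditional expectations of $f_l$ moves only when a member of group $l$ speaks. Martingales that move at disjoint sets of times are orthogonal. $\square$

Call a centred random vector $A$, with covariance $\Omega$, *$(\tau,\Lambda)$-regular* if $\Omega\preceq\tau I$ and
$$\log Ee^{\langle x,A\rangle}\le\tfrac12\Lambda|x|^2,\qquad \log Ee^{A^\top FA-{\rm tr}F\Omega}\le1+3\tau\Lambda|F|^2$$
for all $x$ and all symmetric $F$ with $\|F\|\le1/(4\Lambda)$.

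**Lemma 2.** *Two players hold independent inputs, of which $A$ and $A'$ are respective $(\tau,\Lambda)$-regular functions. Let $\Pi$ partition the pairs of inputs into at most $e^K$ product sets. Then*
$$E\big\langle A,E(A'\mid\Pi)\big\rangle^2\le52\,\tau\Lambda(K+1).$$

For standard Gaussian vectors this is a form of the Gap-Hamming bound (Chakrabarti and Regev, 2012; Hadar et al., 2019). Vidick (2012) proves that bound by controlling the second moment of an inner product on a product set, as we do here. We need the additional factor $\tau$, which is small for sparse vectors.

*Proof.* Write $\hat A=E(A\mid\Pi)$ and ${\rm Cov}(A\mid\Pi)=\Omega+R$, and use primes for $A'$. Let $e^{-h}$ be the probability of the realized product set, so that $Eh\le K$. On that set, Jensen's inequality gives $E(f\mid\Pi)\le h+\log Ee^f$ for every $f$.

Linear $f$ give $|\hat A|^2\le2\Lambda h$. Taking $f=\pm(A^\top FA-{\rm tr}F\Omega)/(6\tau\Lambda)$ then gives
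$$|{\rm tr}FR|\le\tfrac12|F|^2+y\quad\text{for }\|F\|\le\tau,\qquad y=8\tau\Lambda(h+1).$$
Since $R\succeq-\tau I$, its negative part $R_-\succeq0$ is an admissible $F$. Hence $|R_-|^2\le2y$. The same statements hold for $R'$. As ${\rm tr}\{(R+R_-)(R'+R'_-)\}\ge0$,
$$-{\rm tr}RR'\le{\rm tr}RR_-'+{\rm tr}R_-R'+{\rm tr}R_-R_-'\le6y .$$

The vectors remain independent given $\Pi$, so
$$E(\langle A,A'\rangle^2\mid\Pi)\ge E(\langle A,\hat A'\rangle^2\mid\Pi)+{\rm tr}\{(\Omega+R)(\Omega'+R')\}.$$
The left side has expectation ${\rm tr}\,\Omega\Omega'$, and $ER=-E\hat A\hat A^\top$. Therefore
$$E\langle A,\hat A'\rangle^2\le\tau E|\hat A|^2+\tau E|\hat A'|^2+6Ey\le52\,\tau\Lambda(K+1).\qquad\square$$

If $A\sim N(0,G)$ with $\|G\|\le\Lambda$, and $\|F\|\le1/(4\Lambda)$, then
$$\log Ee^{A^\top FA}\le{\rm tr}\{(F+2\Lambda F^2)G\}.\tag{A.5}$$
This follows from $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$. In particular, a centred Gaussian vector with covariance at most $I$ is $(1,1)$-regular.

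Let $k\le2^qn$ be the $q$th power of an integer. Choose a $C^\infty$ function $\chi$ supported in $(-1,1)^q$ with $\sum_{j\in\mathbb Z^q}\chi^2(z-j)=1$, and put
$$\Phi(z)=\big(\chi(k^{1/q}z-j)\big)_{j\in\{0,\dots,k^{1/q}\}^q}.$$
Then $|\Phi(z)|=1$ on $[0,1]^q$. Let $Z_i$ be uniform and $\omega_i,\omega_i'$ standard normal, all independent. With $\Phi_i=\Phi(Z_i)$, define for a set $D$ of indices
$$G_D=\sum_{i\in D}\Phi_i\Phi_i^\top,\qquad A_D=\sum_{i\in D}\omega_i\Phi_i,\qquad A_D'=\sum_{i\in D}\omega_i'\Phi_i .$$

**Lemma 3.** *Let $D\subset\{1,\dots,n\}$ have at most $\ell$ elements. Put $\tau=2^{q+1}\ell/k$ and $\Lambda=\tau+12\log n$. The event $\mathcal G_D=\{\|G_D\|\le\Lambda\}$ has probability at least $1-n^{-10}$. Conditionally on it, $A_D$ and $A_D'$ are $(\tau,\Lambda)$-regular.*

*Proof.* By Cauchy–Schwarz, $G_D$ is dominated by the diagonal matrix whose $j$th entry counts the $i\in D$ with $\Phi_{ij}\ne0$. There are at most $n^2$ such counts, each binomial with mean at most $\tau/2$. So $EG_D\preceq(\tau/2)I$, and Chernoff's bound gives $\Pr(\mathcal G_D^c)\le n^2e^{\tau-\Lambda}=n^{-10}$.

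Given the $Z_i$, we have $A_D\sim N(0,G_D)$. This gives $\Omega=E(G_D\mid\mathcal G_D)\preceq\tau I$ and the first exponential bound.

For the second, put $F_1=F+2\Lambda F^2$. Then $\|F_1\|\le1$ and $F_1^2\preceq\frac94F^2$. Using independence and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log Ee^{{\rm tr}F_1G_D}\le{\rm tr}\{(F_1+F_1^2)EG_D\}\le{\rm tr}(F\,EG_D)+3\tau\Lambda|F|^2 .$$
Now apply (A.5) on $\mathcal G_D$. Conditioning on $\mathcal G_D$ and replacing $EG_D$ by $\Omega$ add $O(n^{-9})\le1$ to the bound, because $|{\rm tr}FG_D|\le n$. $\square$

### Proof of Theorem 3: random order

The upper bounds follow from Theorems 1 and 2. For the lower bounds we may take $p=1$, by appending independent standard normal regressors with zero coefficients.

We use the standard reduction to testing. Suppose two priors give mass $1-o(1)$ to $\mathcal P$, one with $\beta=0$ and the other with $\beta=\beta_1$. Suppose every $(M,P)$-test has rejection probabilities under them that differ by at most $1/4+o(1)$. Then the minimax error is at least $|\beta_1|/2$, as the test $1\{|\hat\beta|>|\beta_1|/2\}$ shows. The Gaussian model with $g=m=0$ gives the bound $cn^{-1/2}$.

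Put
$$k_*=\min\{(nB)^{1/(2\alpha_++1)},\ (n^2B)^{1/(2\alpha+2)}\}.$$
It remains to prove the bound $ck_*^{-\alpha}/\log^2n$. If $k_*>n$, then $\alpha\ge1/2$ by (2.2), and the parametric bound suffices. Otherwise take $k=\lceil k_*^{1/q}\rceil^q$, and write $\bar n=n/k\ge2^{-q}$.

*Step 1: a rotation family.* Let $\theta\sim N(0,I)$ be independent of all the $(Z_i,\omega_i,\omega_i')$. Put
$$a=\frac{c_1k^{-\alpha_-}}{\sqrt{\log n}},\qquad\lambda=\frac a{\sqrt{1-a^2}},\qquad f_\theta=\langle\theta,\Phi\rangle,\qquad \xi_i=af_\theta(Z_i)+\sqrt{1-a^2}\,\omega_i .$$
For an angle $\vartheta$, define
$$X_i=\xi_i\cos\vartheta-\omega_i'\sin\vartheta,\qquad Y_i=\xi_i\sin\vartheta+\omega_i'\cos\vartheta .$$
Given $\theta$, this is model (1.1) with an independent Gaussian error and
$$\beta=-\frac{a^2\sin\vartheta\cos\vartheta}{1-a^2\cos^2\vartheta},\qquad m=a\cos\vartheta\,f_\theta,\qquad g=\frac{a\sin\vartheta}{1-a^2\cos^2\vartheta}\,f_\theta .$$
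As in the mixtures of Robins et al. (2009), the marginal law of one observation does not change with $\beta$.

Let $\vartheta_0=k^{\alpha_--\alpha_+}/\log n$. We compare the angles $0$ and $\vartheta_0$ if $t\le s$, and the angles $\pi/2$ and $\pi/2-\vartheta_0$ if $t>s$. With probability tending to one, $\max_j|\theta_j|\le C\sqrt{\log n}$. On this event $\|f_\theta\|_{C^u}\le Ck^{u/q}\sqrt{\log n}$ for $u=s,t$, so both laws lie in $\mathcal P$ when $c_1$ is small. One has $\beta=0$, and the other has $|\beta|\ge ck^{-\alpha}/\log^2n$.

*Step 2: the score.* Fix the seed. Given $\theta$, the score for $\vartheta$ at $0$ is
$$\Xi=a\sum_i\omega_i'\{\langle\theta,\Phi_i\rangle-\lambda\omega_i\}.$$
A fixed rotation of each observation can be absorbed into the procedure. So at every angle, the derivative of the rejection probability equals $E\phi\,\Xi$ for some $(M,P)$-test $\phi$ of the unrotated data. We shall prove that every such test satisfies
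$$|E\phi\,\Xi|\le Ca\sqrt{\bar nB}\,\min(1,a\sqrt{\bar n})\log^{3/2}n .\tag{A.6}$$
Multiplied by $\vartheta_0$, the right side is at most
$$Cc_1\min\{nBk^{-2\alpha_+-1},\ n^2Bk^{-2\alpha-2}\}^{1/2}\le Cc_1 .$$
This is below $1/4$ for small $c_1$, as required.

Let $\ell_*$ be the least power of two that is at least $k/a^2$. Cut the list into consecutive windows $D$ of length $\ell_*$, the last possibly shorter. Put $\eta_D=\theta-\lambda A_D$. Because $|\Phi_i|=1$, we have exactly $\Xi=a\,\Xi_1+a\lambda\,\Xi_2$, where
$$\Xi_1=\sum_D\langle\eta_D,A_D'\rangle,\qquad \Xi_2=\sum_D\sum_{i\ne i'\in D}\omega_i\omega_{i'}'\langle\Phi_i,\Phi_{i'}\rangle .$$
Given the $Z_i$, for $i\in D$ we have ${\rm Cov}(\eta_D,\xi_i)=a\Phi_i-\lambda\sqrt{1-a^2}\,\Phi_i=0$. Writing $\mathcal C_D=(Z_i,\xi_i)_{i\in D}$, it follows that
$$\eta_D\mid\mathcal C_D\sim N(0,I+\lambda^2G_D).\tag{A.7}$$

*Step 3: the term $\Xi_2$.* Each pair $i\ne i'$ in a window is separated by exactly one pair of sibling dyadic intervals. So $\Xi_2$ is the sum, over powers of two $\ell<\min(\ell_*,n)$, of
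$$\Xi_{2,\ell}=\sum_{(D_1,D_2)}\langle A_{D_1},A_{D_2}'\rangle$$
and of the same expression with $A$ and $A'$ exchanged. Here $(D_1,D_2)$ runs over at most $n/\ell$ sibling pairs of length $\ell$, truncated at $n$.

Treat the intervals of length $\ell$ as players. Condition on $\theta$ and on all their events $\mathcal G_D$; the inputs remain independent. The excluded event contributes at most $n^{-3}$ to $|E\phi\,\Xi_{2,\ell}|$, since it has probability at most $n^{-9}$ and $E\,\Xi_{2,\ell}^2\le n^2$.

Fix one sibling pair and the inputs of all other players. The transcript then partitions the two remaining inputs into at most $2^{2B}$ product sets. Lemmas 2 and 3 and Jensen's inequality give
$$E\{E(\langle A_{D_1},A_{D_2}'\rangle\mid\Pi)\}^2\le C\tau\Lambda B .$$
By Lemma 1 these second moments add over the pairs. Since $\phi$ is a function of $\Pi$ and $0\le\phi\le1$,
$$|E\phi\,\Xi_{2,\ell}|\le C\{\bar nB(\ell/k+\log n)\}^{1/2}.$$
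Summing over $\ell$ gives
$$|E\phi\,\Xi_2|\le C\sqrt{\bar nB}\,\big\{\min(a^{-1},\sqrt{\bar n})+\log^{3/2}n\big\}.$$
As $\bar n\ge2^{-q}$, the term $a\lambda\,\Xi_2$ obeys the bound in (A.6).

*Step 4: the term $\Xi_1$.* If there is only one window, (A.7) shows that $\eta_D$ has mean zero given all the data. Then $E\phi\,\Xi_1=0$.

Otherwise $a^2\bar n>1$, and there are at most $2a^2\bar n$ windows. Condition on $\mathcal H=(\theta,(Z_i,\omega_i)_{i\le n})$, and let the player for window $D$ hold $(\omega_i')_{i\in D}$. Lemma 1 gives
$$|E\phi\,\Xi_1|^2\le\sum_DE\{E(\langle\eta_D,A_D'\rangle\mid\mathcal H,\Pi)\}^2 .$$

Fix $D$ and condition instead on $\mathcal C_D$. Let one player hold $\theta$ and all variables indexed outside $D$, and let another hold $(\omega_i')_{i\in D}$. Their inputs are independent, and they determine $\eta_D$ and $A_D'$ respectively. The states entering and leaving $D$ form a transcript $\Pi_D$ of at most $2B$ bits. The first input, together with $\mathcal C_D$ and $\Pi_D$, determines $\mathcal H$ and $\Pi$. By Jensen's inequality, the term for $D$ is therefore at most
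$$E\big\langle\eta_D,E(A_D'\mid\mathcal C_D,\Pi_D)\big\rangle^2\le CB\,E\{(1+\lambda^2\|G_D\|)\|G_D\|\}\le CBa^{-2}\log^2n .$$
The first inequality is Lemma 2, applied to the two Gaussian vectors after rescaling, using (A.7). The second uses Lemma 3 and $\|G_D\|\le n$.

Hence $|E\phi\,\Xi_1|\le C\sqrt{\bar nB}\log n$, which completes the proof of (A.6). $\square$

### Proof of Theorem 3: arbitrary order

Since $\mathcal R_{\rm any}\ge\mathcal R_{\rm ran}$, only the last term of $r_{\rm any}$ remains. We reduce from a Gap-Hamming problem, a strategy due to Indyk and Woodruff (2003), and use the following result.

**Fact** (Hadar et al., 2019, inequality (10)). *Let $(\zeta_j,\zeta_j')$, $j\le k$, be i.i.d. pairs of uniform signs with correlation $\delta$. One player sees the $\zeta_j$ and the other the $\zeta_j'$. They share a seed and exchange at most $K$ bits in any number of rounds. The Kullback–Leibler divergence of the law of the seed and transcript from their law at $\delta=0$ is at most $\delta^2K$.*

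*Step 1: the priors.* Let $k$ be the least $q$th power of an integer with $k\ge(n\log n)^{1/(2\alpha+1)}$. Put
$$a=c_2k^{-t/q},\qquad a'=c_2k^{-s/q},\qquad N=2n/k,\qquad 1/\rho=\lceil20\sqrt B\rceil .$$
Divide $[0,1]^q$ into $k$ equal cubes, and call the concentric cubes of half the side *cells*. Let $Z$ be uniform on the union of the cells. In a cell with parameter $u\in\mathbb R^3$, let $(X,Y)$ take the value $(x,y)\in\{\pm1\}^2$ with probability $\{1+d_u(x,y)\}/4$, where
$$d_u(x,y)=au_1x+a'u_2y+aa'u_3xy .$$
If $u_1=\pm1$, then on this cell (1.1) holds with
$$\beta=\frac{aa'(u_3-u_1u_2)}{1-a^2},\qquad m=au_1,\qquad g=a'u_2-\beta au_1 .$$

Let $e=(0,0,1)$, and put $v(\zeta,\zeta')=(\zeta,\zeta',\zeta\zeta')$ for signs $\zeta,\zeta'$. The prior $\pi_0$ gives mass $1/4$ to each $v(\zeta,\zeta')$. The prior $\pi_1$ gives mass $(1+\rho\zeta\zeta')/4$ to $v(\zeta,\zeta')-\rho e$. Cells receive independent parameters.

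All cells then have slope $0$ under $\pi_0$, and slope $\beta_1=-\rho aa'/(1-a^2)$ under $\pi_1$. Extend $m$ and $g$ off the cells by smooth bumps. For small $c_2$ all these laws lie in $\mathcal P$, and
$$|\beta_1|\ge cB^{-1/2}n^{-\alpha/(2\alpha+1)}/\sqrt{\log n}.$$

*Step 2: a convolution identity.* Let $\mathcal L_1(u)$ and $\mathcal L_2(u)$ be the laws of four independent Poisson counts, indexed by $(x,y)$, with means $N(1+2d_u)/8$ and $N(1+d_u)/4$ respectively. A prior in place of $u$ denotes the mixture. Then
$$\mathcal L_1(u)*\mathcal L_1(u')=\mathcal L_2(u+u').$$

Put
$$\tilde v(\zeta,\zeta')=(\zeta,0,-1-\zeta)+(0,\zeta',-\zeta').$$
This equals $v(\zeta,\zeta')$, except that $\tilde v(1,1)=v(1,1)-4e$. Let $\nu$ be uniform on the points $\tilde v(1,1)+i\rho e$, $0\le i<4/\rho$, and let $\Gamma=\mathcal L_1(\rho e)-\mathcal L_1(0)$. By telescoping, and by the definition of $\pi_1$,
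$$\Gamma*\mathcal L_1(\nu)=\tfrac\rho4\{\mathcal L_2(v(1,1))-\mathcal L_2(\tilde v(1,1))\},$$
$$\Gamma*\mathcal L_1(\pi_1)=\mathcal L_2(\pi_0)+\tfrac\rho4\sum_{\zeta,\zeta'}\zeta\zeta'\mathcal L_2(v)-\mathcal L_2(\pi_1).$$
Subtracting the second identity from the first gives
$$\mathcal L_2(\pi_1)-\mathcal L_2(\pi_0)=\tfrac\rho4\sum_{\zeta,\zeta'}\zeta\zeta'\mathcal L_2(\tilde v)+\Gamma*\{\mathcal L_1(\nu)-\mathcal L_1(\pi_1)\}.\tag{A.8}$$

*Step 3: simulating one cell.* Define a signed measure $\mathcal L_0$ of total mass one by
$$\tfrac58\mathcal L_0=\mathcal L_2(\pi_0)-\tfrac1{16}\Big\{\sum_{\zeta,\zeta'}\mathcal L_2(\tilde v)+\mathcal L_2(\nu)+\mathcal L_2(\pi_1)\Big\}.$$
Two players hold signs $\zeta$ and $\zeta'$. The shared seed selects a row of the following table, and they draw their counts independently from the laws in that row.

| Probability | First player | Second player |
|---|---|---|
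| $1/4$ | $\mathcal L_1(\zeta,0,-1-\zeta)$ | $\mathcal L_1(0,\zeta',-\zeta')$ |
| $1/8$ | $\mathcal L_1(0)+4\zeta\Gamma/\rho$ | $\mathcal L_1(\nu)$ if $\zeta'=1$; $\mathcal L_1(\pi_1)$ if $\zeta'=-1$ |
| $5/8$ | $\mathcal L_0$ | all counts zero |

Computing with signed measures, the sum of the counts has law $\mathcal L_2(\pi_0)$ when the signs are independent. By (A.8), it has law $\mathcal L_2(\pi_1)$ when their correlation is $4\rho$.

We next show that the two signed measures in the table are almost positive. Let $i\in\{1,2\}$, let $u$ be bounded and let $|h|\le4$. Passing from $\mathcal L_i(u)$ to $\mathcal L_i(u+he)$ multiplies the four means by $1+O(|h|aa')$ and preserves their sum. Under either law, with probability at least $1-n^{-3}$, all counts are within $C\sqrt{N\log n}$ of their means under $\mathcal L_i(u)$. On this event the log likelihood ratio is
$$O\big(|h|aa'\sqrt{N\log n}+h^2(aa')^2N\big).$$
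Since $(aa')^2N\log n\le2c_2^4$, for small $c_2$ we have there
$$\Big|\frac{d\mathcal L_i(u+he)}{d\mathcal L_i(u)}-1\Big|\le\frac{|h|}8 .\tag{A.9}$$

Taking $h=\rho$, the negative part of $\mathcal L_1(0)\pm4\Gamma/\rho$ has mass $O(n^{-3}/\rho)$. We may assume $B\le n$, since otherwise the term being proved is below $n^{-1/2}$. This mass is then $O(n^{-2})$.

Each law subtracted in the definition of $\mathcal L_0$ is a mixture of laws $\mathcal L_2(v+he)$, with $v$ an atom of $\pi_0$ and $|h|\le4$. The total weight attached to any one $v$ is at most $5/32$. Since $\frac32\cdot\frac5{32}<\frac14$, (A.9) shows that the negative part of $\mathcal L_0$ has mass $O(n^{-3})$.

The players use the normalized positive parts. Over all $k$ cells this causes a total variation error $O(k/n^2)=o(1)$.

*Step 4: the reduction.* Given $k$ pairs of signs, the players simulate the $k$ cells independently. They turn each count into that many records $(x,y,Z)$, with independent $Z$ uniform on the cell. Up to an error $o(1)$ in total variation, the pooled records form a Poisson sample of mean size $2n$ from a law drawn from the corresponding prior.

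The players exchange their numbers of records, and stop if the total is outside $[n,3n]$. This takes $O(\log n)$ bits, and stopping has probability $o(1)$. Using the shared seed, they retain a uniformly chosen set of $n$ records. They list the first player's records before the second's and run the given $(M,P)$-test on this list. In all they exchange at most $3B$ bits.

By the Fact and Pinsker's inequality, the rejection probabilities at correlations $0$ and $4\rho$ differ by at most $(24\rho^2B)^{1/2}\le1/4$.

Under either hypothesis, the unordered content of the list is within $o(1)$ in total variation of an unordered i.i.d. sample from a law drawn from the prior. Arrange a true sample according to the conditional law of the list given its content. This is an admissible ordering rule, and it reproduces the law of the list up to $o(1)$. The reduction to testing now gives $\mathcal R_{\rm any}\ge|\beta_1|/2$. $\square$

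### Proof of Corollaries 1 and 2

The first claim of Corollary 1 is contained in Theorems 1 and 2. The three terms of (1.2) that involve $B$ equal $n^{-1/2}$ at
$$B=n^{(1-2\alpha_-)/(2\alpha)},\qquad B=n^{1/\alpha-1},\qquad B=n^{1/(2\alpha+1)},$$
respectively. So if $B\le n^{\kappa-\delta}$, the relevant rate exceeds $n^{-1/2}$ by a positive power of $n$. The second claim follows from Theorem 3.

For Corollary 2, the proof of Theorems 1 and 2 gives $\hat S=EUU^\top+o_P(1)$, where $U=(V^\top,V^\top\beta+\varepsilon)^\top$. Hence ${\rm RSS}_1\to\sigma^2$ in probability. With probability tending to one,
$${\rm RSS}_0-{\rm RSS}_1=(\mathbf A\hat\beta)^\top(\mathbf A\hat S_{XX}^{-1}\mathbf A^\top)^{-1}\mathbf A\hat\beta .$$
The result follows from (2.5) and Slutsky's theorem. $\square$
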